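# How Much Does a Whole Training Run Leak Over the Air? The Scaling Law under Unknown Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air federated learning hides each client's update in a sum weighted by unknown channel gains. Existing mutual-information guarantees treat one round under distributional assumptions, and they accumulate linearly over a run. This paper determines the worst-case leakage of an entire run, up to a subpolynomial factor. The data are arbitrary, the server may choose its models adaptively, and the horizon and signal-to-noise ratio may be any power of the number of clients. For $p$-dimensional updates from a $d$-dimensional family of losses, the total leakage of a large network after $T$ rounds has three regimes: (1) it is $pT$ until $T=d$; (2) it is $p\sqrt{dT}$ until $T=d^3/p^2$; (3) it then climbs an explicit staircase determined by which cumulants of the fading are nonzero. The staircase stays at $d^2$ if and only if the fading is Gaussian. As consequences, fixed analytic models leak $N^{-1+o(1)}$ nats per client, on average over $N$ clients, during any polynomially long run, and we obtain the capacity exponent of noncoherent multi-antenna channels with non-Gaussian fading.

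## I. Introduction

Federated learning (FL) trains a model on data that remain with the clients, at the price of many rounds of uplink traffic. Over-the-air aggregation makes this traffic independent of the number of clients. All clients send analog updates at once, and the server receives their sum weighted by the channel gains.

Zhu et al. [1] argued that this scheme is best suited to large networks, where the gains need not be inverted and each client is hidden among the others. For $N$ clients and $p$-dimensional updates, they bound the mutual information (MI) between one update and one aggregate by $O(p/N)$. Their analysis builds on that of Elkordy et al. [2] for secure aggregation. Both use entropic central limit theorems, which require regularity of the update distribution, such as independent entries after preprocessing. For $T$ rounds, [2] adds the single-round bounds and obtains $O(pT/N)$, which stops being small after $N/p$ rounds. Guarantees based on differential privacy [3], [4] instead need sufficient receiver noise or injected noise.

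It is not clear that the protection survives a long run. Fading gives the server a new linear combination of the updates in every round, and varying combinations are known to defeat secure aggregation [5], [6]. The server does not know the coefficients, but higher-order cumulants can blindly separate more sources than there are dimensions [7], [8]. In the other direction, some low-dimensional separation problems need exponentially many samples [9]. These results on recovery leave the following question open: *how much can the server learn during a whole run, when the data are arbitrary and it is free to choose the models?*

The contributions are as follows.

- We determine the exponent of the worst-case leakage in all four parameters $N,p,d,T$ (Theorem 1). The upper bound holds for every bounded data distribution and every adaptive server. An explicit attack with a fixed schedule matches it.
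- We prove that the divergence between two faded sums is controlled by the Frobenius distances between their moment tensors, with dimension-free constants (Lemma 1). This reduces the leakage problem to one of sketching tensors.
- We derive a whole-run guarantee for analytic models, and show that fading increases the worst-case leakage of a long run. We also show that the Marzetta–Hochwald limit on the number of useful transmit antennas [10] fails for every non-Gaussian fading law in our class.

*Notations:* $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a tensor. $\mathrm{KL}$, $\mathrm{TV}$ and $W_2$ denote relative entropy, total variation and the quadratic Wasserstein distance, and $h_2$ is the binary entropy. Logarithms are natural. The constants $C$, and those hidden in $\gtrsim$ and $\asymp$, do not depend on $N,p,d,T$ or the data.

## II. System Model

### A. Setting

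Client $n\in[N]$ holds a dataset $\mathcal D_n$. Given a model $w$, it computes an update in $\mathbb R^p$. We say that the updates have *rank* $d\ge p$ if they have the form $A(w)X_n$, where $A(w)\in\mathbb R^{p\times d}$ is public and $X_n\in\mathbb R^d$ is a function of $\mathcal D_n$.

Gradients have rank $d$ whenever the local losses lie in a common $d$-dimensional function space. For least squares with any fixed number of full-batch local steps, the update is affine in $w$, so $d\le p(p+1)$. Corollary 2 removes the rank condition for analytic models.

### B. Over-the-Air Aggregation

In round $t\in[T]$ the server chooses a matrix $A_t\in\mathbb R^{p\times d}$ of operator norm at most one. The choice may depend on everything it has seen. It then receives

$$
Y_t=\sum_{n=1}^N c_{n,t}A_tX_n+\xi_t,\qquad \xi_t\sim\mathcal N(0,I_p). \tag{1}
$$

As in [1], the real gains $c_{n,t}$ are i.i.d. and unknown. The gains, noise and data are mutually independent. We write $\kappa_j$ for the $j$th cumulant of a gain.

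**Assumption 1.** *The fading law has finite moments of all orders and dominates a positive multiple of Lebesgue measure on some interval.*

Gaussian gains satisfy this assumption, as do Rayleigh, Rician and Nakagami magnitudes.

**Remark 1.** Fixed path losses can be absorbed into $X_n$. If the server has several independently faded antennas, the upper bound below applies with $T$ equal to the number of rounds times the number of antennas. All clients must use the same $A_t$, since client-specific models can isolate a client [12].

### C. Performance Metric

Let $X=(X_1,\dots,X_N)$. Let $Y^T$ be the transcript, including any private randomness of the server. The *total leakage* is $I(X;Y^T)=I(\mathcal D_1,\dots,\mathcal D_N;Y^T)$. For independent datasets,

$$
\sum_{n=1}^N I(\mathcal D_n;Y^T)\le I(X;Y^T). \tag{2}
$$

## III. Analysis

This section states the results. Their proofs are in the Appendix.

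### A. Leakage of a Whole Run

Set $\theta=Tp^2/d^3$ and define

$$
G=\begin{cases}\sqrt\theta,&\theta\le1,\\[4pt]
\displaystyle\max_{j\ge2:\ \kappa_j\ne0}\ \min\Big\{d^{\,j-2},\ \theta^{1/j},\ (\theta p^{\,j-2})^{1/(j+1)}\Big\},&\theta>1,\end{cases} \tag{3}
$$

$$
\Lambda=\min\{pT,\ dN,\ d^2G\}. \tag{4}
$$

**Theorem 1.** *Let Assumption 1 hold, and fix $a\ge1$ and $\varepsilon\in(0,1)$. There exist $N_0$ and $p_0$ such that the following holds whenever $N\ge N_0$, $p\le d\le N^a$ and $2\le T\le N^a$.*

*(i) For every joint law of $X$ with $\|X_n\|\le N^a$, and every server strategy,*

$$I(X;Y^T)\le N^{\varepsilon}\Lambda .$$

*(ii) If $p\ge p_0$, there are independent $X_n\in\{-1,0,1\}^d$ and a fixed sequence of coordinate projections $A_t$ such that*

$$\sum_n I(X_n;Y^T)\ge N^{-\varepsilon}\Lambda .$$

*Proof:* Appendices B and C. ∎

The terms $pT$ and $dN$ count the received symbols and the private coordinates. The substance of the theorem is the third term, which does not depend on $N$. It shows that linear accumulation is tight up to $T=d$ and loose beyond that point. Adaptivity, dependence among clients, and polynomially large transmit power do not change the worst-case exponent.

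### B. What a Faded Sum Reveals

Consider a list $z$ of at most $N$ vectors in $\mathbb R^p$, divided into batches $B_1,\dots,B_Q$. For $\Sigma\succ0$, call $z$ *$(\Sigma,\tau)$-regular* if, for all $i$ and $b$,

$$
z_i^\top\Sigma^{-1}z_i\le\tau,\qquad \frac{\Sigma}{2Q}\preceq\frac{I_p}{Q}+\sum_{i\in B_b}z_iz_i^\top\preceq\frac{2\Sigma}{Q}.
$$

Its moment tensors are $M_{j,b}(z)=\sum_{i\in B_b}(\Sigma^{-1/2}z_i)^{\otimes j}$. Put $Y(z)=\sum_ic_iz_i+\xi$.

**Lemma 1.** *Fix an even $K\ge2$. There exist $Q$, $C$ and a surrogate fading law, depending only on $K$ and the true fading law, with the following property. Let $\widetilde Y(z)$ denote $Y(z)$ with surrogate gains. If $z,z'$ are $(\Sigma,\tau)$-regular and $\tau\le1/4$, then*

$$
\mathrm{TV}\big(Y(z),\widetilde Y(z)\big)\le CN\big(\tau^{(K+1)/2}+pe^{-1/(C\tau)}\big). \tag{5}
$$

*Moreover, for any random pair $(U,U')$ independent of these gains and the noise,*

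$$
\begin{aligned}
\mathrm{KL}\big(U+\widetilde Y(z)\,\big\|\,U'+\widetilde Y(z')\big)\le C\Big(&\mathbb E\|\Sigma^{-1/2}(U-U')\|^2+(N+p)^3\tau^{K/4}\\
&+\sum_{j\le K}\sum_{b\le Q}\kappa_j^2\|M_{j,b}(z)-M_{j,b}(z')\|^2\Big).
\end{aligned} \tag{6}
$$

*Proof:* Appendix A. ∎

Hermite expansions of a transport velocity have been used for normal approximation [13]. Lemma 1 uses one to compare two sums, neither of which needs to be close to Gaussian.

To prove Theorem 1(i), we give the server a short random sketch of $X$ from which it can predict the law of any one observation. The sketch plays no part in the actual run, so even adaptive queries are independent of its randomness. Accuracy for each fixed query therefore suffices. This is the "for each" guarantee of the sketching literature [14].

### C. Effects of Scaling Up

**Corollary 1.** *Under the conditions of Theorem 1(i), independent datasets satisfy*

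$$
\frac1N\sum_nI(\mathcal D_n;Y^T)\le\frac{d^2\exp\sqrt{\log d\,\log T}}{N^{1-\varepsilon}}.
$$

*For i.i.d. datasets processed by a common update rule, the bound holds for every client.*

**Corollary 2.** *Fix $p$ and $a$. Suppose the update $g(w;\mathcal D)\in\mathbb R^p$ extends holomorphically in $w$ to a fixed complex neighborhood of $[-1,1]^p$, where it is bounded uniformly in $\mathcal D$. Let the server choose $w_t\in[-1,1]^p$ adaptively and receive $\sum_nc_{n,t}g(w_t;\mathcal D_n)+\xi_t$ for $T\le N^a$ rounds. Then, for any independent datasets,*

$$
\frac1N\sum_nI(\mathcal D_n;Y^T)\le N^{-1+o(1)} .
$$

*Proof of both corollaries:* Appendix D. ∎

Thus the $1/N$ decay proposed in [1] for one round holds on average over clients, up to $N^{o(1)}$, for an entire run. This covers, for example, fixed tanh networks with squared loss and bounded data.

### D. Does Fading Help Privacy?

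The worst-case total leakage in four channel models is as follows, up to factors $N^{\pm\varepsilon}$. The first and last rows are verified in Appendix D.

| Gains | Total leakage |
|---|---|
| Inverted exactly ($c_{n,t}=1$) | $\min\{pT,\ d\}$ |
| Unknown, Gaussian | $\min\{pT,\ dN,\ p\sqrt{dT},\ d^2\}$ |
| Unknown, general | $\min\{pT,\ dN,\ d^2G\}$ |
| Random, known to the server | $\min\{pT,\ dN\}$ |

The single-round analysis in [1] suggests that power control increases leakage. In the worst case over a long run, exact inversion leaks the least. If the fading is left uncorrected, the protection depends on the server not knowing it, and on the shape of its law.

When $A_t=I_d$, model (1) is one block of a noncoherent channel with $N$ transmit antennas, $T$ receive antennas and coherence length $d$.

**Corollary 3.** *In the parameter range of Theorem 1(ii), impose $\|X_n\|^2\le P$, where $d\le P\le N^{2a}$. The capacity per block of this channel is within $N^{\pm\varepsilon}$ of (4) with $p=d$. For Gaussian fading it is at most $N^\varepsilon d^2$. For any other law satisfying Assumption 1 and any $r$, it is at least $d^r$ for large $d$, with $N=T$ a suitable fixed power of $d$.*

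*Proof:* Appendix D. ∎

For complex Gaussian fading, more than $d$ transmit antennas give no additional capacity [10]. Corollary 3 shows that non-Gaussian fading allows an arbitrarily large polynomial gain. Analyses of generic fading at fixed antenna numbers and high signal-to-noise ratio, such as [11], address a different limit.

## IV. A Worked Example

Take the Rayleigh magnitudes used in [1], for which $\kappa_3$ and $\kappa_4$ are nonzero. Let $p=d$. The third entry of the minimum in (3) is then a weighted geometric mean of the first two and can be dropped. When the term $dN$ is inactive, the leakage is as follows.

| Horizon | $\Lambda$ |
|---|---|
| $T\le d$ | $dT$ |
| $d\le T\le d^4$ | $d^{5/3}T^{1/3}$ |
| $d^4\le T\le d^5$ | $d^3$ |
| $d^5\le T\le d^9$ | $d^{7/4}T^{1/4}$ |
| $d^9\le T\le d^{11}$ | $d^4$ |

At $T=d^4$, linear accumulation asks for $N\gg d^5$ clients to make the average leakage vanish. Theorem 1 shows that the true worst-case threshold is $N=d^{3+o(1)}$.

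## V. Conclusion

We determined the worst-case leakage exponent of an over-the-air training run. It depends on the fading law only through the set of nonzero cumulants. The total leakage essentially stops growing with the number of clients, so a large network dilutes it even against an adaptive server.

The guarantee concerns total or average leakage, and an atypical client can still be exposed. A particular family of losses may leak less than the worst family of its rank. Freshly randomized private mini-batches, correlated fading and superpolynomial horizons are not covered.

## VI. Appendix

We use three standard results.

**(F1)** Matrix Chernoff bound [19, Thm. 1.1]. Let $S$ be a sum of independent positive semidefinite $p\times p$ matrices of operator norm at most $\tau$. Let $\mu_-$ and $\mu_+$ be the extreme eigenvalues of $\mathbb ES$, and let $0<\delta<1$. Then $(1-\delta)\mu_-I\preceq S\preceq(1+\delta)\mu_+I$, except with probability $2pe^{-\delta^2\mu_-/(3\tau)}$. Deterministic summands may be split into small pieces.

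**(F2)** Transport bound [20, Thm. 8.3.1]. Write $\|F\|_q^2=\int\|F\|^2/q$. If a weakly continuous curve of densities with finite second moments satisfies $\partial_sq_s=\operatorname{div}F_s$, then $W_2(q_0,q_1)\le\int_0^1\|F_s\|_{q_s}\,ds$.

**(F3)** Subspace embedding [21, Thm. 4.6.1]. Let $S$ have $m$ rows and independent uniform entries $\pm m^{-1/2}$. If $0<\eta<1$ and $m\ge Ck/\eta^2$, then $S$ preserves squared norms on a fixed $k$-dimensional subspace within factors $1\pm\eta$, except with probability $2e^{-\eta^2m/C}$.

### A. Proof of Lemma 1

Multiply all vectors by $\Sigma^{-1/2}$. The list becomes $(u_i)$ with $\|u_i\|^2\le\tau$, and the noise covariance becomes $\Gamma=\Sigma^{-1}$.

We use Lindeberg's replacement bound. Suppose $W$ has a smooth density $q$, and the scalars $\alpha,\alpha'$ are independent of $W$ and share their first $K$ moments. Taylor's formula in $L^1$ gives

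$$
\mathrm{TV}(W+\alpha u,W+\alpha'u)\le\big(\mathbb E|\alpha|^{K+1}+\mathbb E|\alpha'|^{K+1}\big)\|\partial_u^{K+1}q\|_1 . \tag{7}
$$

*1) The surrogate.* The Hankel matrix of the fading moments up to order $2K$ is positive definite. It remains so when $\kappa_2$ is decreased by a small $v\in(0,1]$ and the other cumulants are kept fixed. A truncated moment sequence with positive definite Hankel matrix is realized by a finitely supported variable $\alpha$ [22]. Take $\tilde c=\alpha+\sqrt v\,g$, with $g$ an independent standard normal. It has the same first $K$ moments as $c$.

*2) Proof of (5).* Choose a density $\beta_0$ with finite Fisher information such that $\beta=\beta_0^{*(K+1)}$ is bounded and compactly supported in the interval of Assumption 1. The laws of $c$ and $\tilde c$ both dominate $\pi\beta$ for some constant $\pi>0$.

Replace the gains one at a time. When replacing gain $i$, regard each other gain as drawn from $\beta$ with probability $\pi$, independently. Let $\mathcal S$ be the set of gains so drawn. Regularity and (F1) give

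$$\Gamma+\sum_{l\in\mathcal S}u_lu_l^\top\succeq(\pi/8)I$$

except with probability $2pe^{-1/(C\tau)}$. Condition on such an $\mathcal S$ and on the other gains outside it.

The sum without client $i$ then has density $q_0^{*(K+1)}$, up to translation. Here $q_0$ is the density of $\sum_{l\in\mathcal S}b_lu_l+\Gamma^{1/2}g_0$, with independent $b_l\sim\beta_0$ and $g_0\sim\mathcal N(0,I/(K+1))$. By the last display, we can write

$$u_i=\sum_{l\in\mathcal S}y_lu_l+\Gamma^{1/2}y_0,\qquad\|y\|^2\le8\tau/\pi.$$

Translating the independent inputs $(b_l,g_0)$ along $y$ translates the output along $u_i$. Their scores are independent and centered, with bounded variances, so $\|\partial_{u_i}q_0\|_1\le C\sqrt\tau$. Placing one derivative on each convolution factor bounds (7) by $C\tau^{(K+1)/2}$. Summing over $i$ proves (5).

*3) Fractional clients.* We construct laws $\nu_s$, for $s\in[0,1]$, whose first $K$ cumulants are $s\kappa_j+V\mathbf 1\{j=2\}$, where $V$ is a large constant.

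After division by $\sqrt V$, the required moments converge to the standard normal moments as $V\to\infty$, uniformly in $s$. The normal moments are matched by positive weights on the $K+1$ Gauss–Hermite nodes, one of which is zero. The weights on these fixed nodes are linear functions of the moments of orders $0,\dots,K$. Hence, for large $V$, we obtain laws $\nu_s$ on a fixed finite set containing zero. Their weights are polynomial in $s$ and at least some $\pi_0>0$.

Let $\varphi_s$ be the moment generating function of $\nu_s$, and put $\Psi(y)=\sum_{j=1}^K\kappa_jy^j/j!$. Since $\log\varphi_s(y)=Vy^2/2+s\Psi(y)+O(y^{K+1})$, we have

$$
\partial_s\varphi_s=\Psi\varphi_s+R_s,\qquad R_s(y)=\sum_{j>K}r_j(s)y^j,\qquad |r_j(s)|\le C^j/j!. \tag{8}
$$

The coefficient bound holds because $R_s$ is a finite sum of polynomials times exponentials.

*4) Exchanging one batch.* Put $\lambda=v/8$ and choose $Q\ge\max\{4,4V/\lambda\}$. We pass from $z$ to $z'$ one batch at a time. For each intermediate list, the surrogate output has a Gaussian component with covariance at least $4\lambda I$. Its *reduced law* is obtained by subtracting $\lambda I$ from that covariance.

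Let $B$ be the outgoing batch, $B'$ the incoming batch, and $\mathcal O$ the other $Q-1$ batches. With all variables independent, define

$$
W_s=\sum_{i\in\mathcal O}\alpha_iu_i+\sum_{i\in B}b_i^{(1-s)}u_i+\sum_{i\in B'}b_i^{(s)}u_i+\zeta,\qquad b_i^{(s)}\sim\nu_s.
$$

Here $\zeta$ is centered Gaussian with covariance

$$
\Gamma+v\sum_{\mathcal O}u_iu_i^\top-V\sum_{B\sqcup B'}u_iu_i^\top-\lambda I\ \succeq\ \Big(\frac{v(Q-1)}{2Q}-\frac{4V}{Q}-\lambda\Big)I\ \succeq\ \lambda I .
$$

At $s=0$ and $s=1$, replace each $\nu_1$ variable by $\tilde c+\sqrt Vg$ and each $\nu_0$ variable by $\sqrt Vg$, using fresh standard normals. This produces exactly the reduced laws before and after the exchange. By (7), with smoothing supplied by $\zeta$, the replacements cost $CN\tau^{(K+1)/2}$ in total variation. All fourth moments are at most $C(N+p)^4$. A maximal coupling and Cauchy–Schwarz therefore bound their cost in $W_2^2$ by $C(N+p)^3\tau^{K/4}$.

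Let $q_s$ be the density of $W_s$, and let $q_s^{(i)}$ be its density with summand $i$ omitted. Put $\Delta_j=\sum_{B'}u_i^{\otimes j}-\sum_Bu_i^{\otimes j}$. Adding $b^{(s)}u$ acts on densities as $\varphi_s(-\partial_u)$, so (8) gives

$$
\partial_sq_s=\sum_{j=1}^K\frac{(-1)^j\kappa_j}{j!}\langle\Delta_j,\nabla^j\rangle q_s+\sum_{i\in B'}R_s(-\partial_{u_i})q_s^{(i)}-\sum_{i\in B}R_{1-s}(-\partial_{u_i})q_s^{(i)} . \tag{9}
$$

For a symmetric $j$-tensor $\Delta$, we have $\langle\Delta,\nabla^j\rangle q=\operatorname{div}(\Delta[\nabla^{j-1}]q)$. If $q$ has $\mathcal N(0,\lambda I)$ as a convolution factor, then

$$
\|\Delta[\nabla^{j-1}]q\|_q^2\le(j-1)!\,\lambda^{1-j}\|\Delta\|^2 . \tag{10}
$$

For the Gaussian itself, this is the Hermite orthogonality identity. It extends to mixtures of translates because $\|F\|^2/q$ is jointly convex.

The atom of $\nu_s$ at zero gives $q_s\ge\pi_0q_s^{(i)}$. By (8) and (10), each remainder in (9) is thus the divergence of a field whose $\|\cdot\|_{q_s}$ norm is at most

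$$
\pi_0^{-1/2}\sum_{j>K}\frac{C^j}{j!}\sqrt{(j-1)!}\,\lambda^{(1-j)/2}\tau^{j/2}\le C\tau^{(K+1)/2}.
$$

The series expansions are legitimate because all the densities are finite Gaussian mixtures. Now (F2) yields

$$
W_2(W_0,W_1)\le C\sum_{j\le K}|\kappa_j|\,\|\Delta_j\|+CN\tau^{(K+1)/2}.
$$

*5) Proof of (6).* Apply the triangle inequality in $W_2$ over the $Q$ exchanges, and add the coupled vectors $\Sigma^{-1/2}U$ and $\Sigma^{-1/2}U'$. Then restore the reserved Gaussian. Convexity of relative entropy gives

$$\mathrm{KL}\big(\mu*\mathcal N(0,\lambda I)\,\|\,\mu'*\mathcal N(0,\lambda I)\big)\le W_2^2(\mu,\mu')/(2\lambda),$$

which proves (6). ∎

### B. Proof of Theorem 1(i)

Call a quantity *negligible* if it is $O(N^{-b})$ for an exponent $b$ that can be made as large as desired by choosing $K$ and the numerical precision. It suffices to prove the bound with $N^{5\varepsilon}$ in place of $N^\varepsilon$.

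*1) Reductions.* Factor $A_t$ as a contraction times a matrix with orthonormal rows. The server can simulate the original observation from the latter by applying the contraction and adding its own noise. We may therefore assume that $A_t$ has orthonormal rows. By conditioning on the server's randomness, we may also assume that its strategy is deterministic.

Suppose $V$ takes values in a finite set $\mathcal V$, and $(V,Y)$ and $(V,Y')$ are within $\delta\le1/2$ in total variation. Couple them with the same $V$, and condition on whether $Y=Y'$. This gives

$$
I(V;Y)\le I(V;Y')+\delta\log|\mathcal V|+h_2(\delta). \tag{11}
$$

Let $V$ be $X$ rounded toward zero on a grid of mesh $N^{-b}$, and let $Y'^T$ be the transcript generated from $V$. By the chain rule and the Gaussian divergence formula,

$$\mathrm{KL}(P_{Y^T|X}\|P_{Y'^T|V})\le CTdN^{2-2b}.$$

This bounds $I(X;Y^T|V)$. With Pinsker's inequality and (11), it shows that rounding changes our upper bound negligibly. From now on, $X$ takes values in a grid $\mathcal X$ with $\log|\mathcal X|\le CdN\log N$.

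This already proves the $dN$ bound. The Gaussian maximum-entropy inequality, applied in each round, gives the bound $CpT\log N$. When $T<d$ we have $pT\le d^2G$. It remains to prove the $d^2G$ bound for $T\ge d$.

*2) From sketches to leakage.* A *sketch* is a string $J=J(X,\mathsf R)$, where $\mathsf R$ is independent of the data and the channel. We include in $\mathsf R$ an independent uniform assignment of each client to one of $Q$ batches.

Given $(J,\mathsf R,A)$, a decoder returns a set $\mathcal H\subseteq[N]$, a matrix $\Sigma$, vectors $\hat z_i$ for $i\in\mathcal H$, and tensors $\widehat M_{j,b}$. Put $z_i=Ax_i$ and $z^\circ=(z_i)_{i\notin\mathcal H}$, and define

$$
\mathrm{Err}=\mathbb E_c\Big\|\Sigma^{-1/2}\sum_{i\in\mathcal H}c_i(z_i-\hat z_i)\Big\|^2+\sum_{j\le K,\,b\le Q}\kappa_j^2\|\widehat M_{j,b}-M_{j,b}(z^\circ)\|^2 .
$$

**Lemma 2.** *Suppose $J$ has $L$ bits. Suppose that, for each fixed $x$ and $A$, there is an event $\mathcal E$ determined by $\mathsf R$ such that $\mathbb P(\mathcal E^c)$ is uniformly negligible, $z^\circ$ is $(\Sigma,6N^{-\varepsilon})$-regular on $\mathcal E$, and $\mathbb E[\mathbf 1_{\mathcal E}\mathrm{Err}]\le\Delta$. Then*

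$$I(X;Y^T)\le L+CT\Delta+1.$$

*Proof:* By the chain rule,

$$
I(X;Y^T)\le L+\sum_tI(X;Y_t\mid\mathsf R,J,Y^{t-1}).
$$

Since $\mathsf R$ is independent of $(X,A_t)$, the hypotheses apply in round $t$ after conditioning on that pair. Let $\delta$ bound the failure probability. Revealing $\mathbf 1_{\mathcal E}$ and discarding the failure event costs at most $h_2(\delta)+\delta\log|\mathcal X|$. On $\mathcal E$, replace the current gains outside $\mathcal H$ by surrogate gains. By (5) and (11), applied conditionally, this also has negligible cost.

Among the regular lists $(A_tx_i')_{i\notin\mathcal H}$ with $x'\in\mathcal X$, let $z'$ minimize $\sum_{j,b}\kappa_j^2\|\widehat M_{j,b}-M_{j,b}(z')\|^2$. On $\mathcal E$ the true list is a candidate. The weighted squared distance between the moments of $z'$ and $z^\circ$ is therefore at most $4\,\mathrm{Err}$.

The law of $\sum_{\mathcal H}c_i\hat z_i+\widetilde Y(z')$ depends only on $(\mathsf R,J,A_t)$. MI is at most the expected divergence to any such reference law. By (6), round $t$ contributes at most $C\Delta$ plus a negligible term. ∎

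*3) Removing dominant clients.* We use the outlier-removal argument of Dunagan and Vempala [15]. For vectors $z_i\in\mathbb R^k$ of norm at most $N^a$, put

$$\Sigma_{\mathcal H}=I+\sum_{i\notin\mathcal H}z_iz_i^\top.$$

Start with $\mathcal H=\emptyset$. While some remaining vector has $z_i^\top\Sigma_{\mathcal H}^{-1}z_i>\tau$, move it into $\mathcal H$. Each move multiplies the determinant by less than $1-\tau$, and the determinant lies in $[1,(1+N^{2a+1})^k]$. The process therefore ends with

$$
|\mathcal H|\le C(k/\tau)\log N,\qquad z_i^\top\Sigma_{\mathcal H}^{-1}z_i\le\tau\quad(i\notin\mathcal H). \tag{12}
$$

Suppose the second inequality holds for a set $\mathcal H$ chosen independently of the batches. By (F1), every matrix $I/Q+\sum_{B_b\setminus\mathcal H}z_iz_i^\top$ then lies between $2\Sigma_{\mathcal H}/(3Q)$ and $3\Sigma_{\mathcal H}/(2Q)$, except with probability $Cke^{-1/(C\tau)}$. This supplies regularity in both constructions below.

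*4) A tensor sketch.* The next estimator combines hashing with the root-of-unity method for frequency moments [16]. Let $u_i\in\mathbb R^k$ satisfy $\|u_i\|^2\le\tau\le1$ and $\sum_i\|u_i\|^2\le2k$. Hash the indices independently into $m\ge k/\tau$ buckets, and draw independent uniform $j$th roots of unity $\omega_i$. For $j\ge2$,

$$
\mathbb E\Big\|\sum_{\text{buckets }\beta}\Big(\sum_{i\in\beta}\omega_iu_i\Big)^{\otimes j}-\sum_iu_i^{\otimes j}\Big\|^2\le C\sum_{r=2}^jm^{1-r}k^r\tau^{j-r}\le\frac{Ck^2\tau^{j-2}}m . \tag{13}
$$

To see this, expand the powers and group the terms by multisets of $j$ indices. Multisets with one distinct index give $\sum_iu_i^{\otimes j}$. In all other multisets, every multiplicity is below $j$, so the corresponding monomials in $\omega$ are orthonormal. A multiset with $r$ distinct indices lands in a single bucket with probability $m^{1-r}$. Its tensor has squared norm at most $(j!)^2\tau^{j-r}\prod_i\|u_i\|^2$, where the product is over those $r$ indices. Summation gives (13).

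Now suppose a fixed set of $h'\le m/2$ buckets is discarded, and the remaining sum is multiplied by $m/(m-h')$. The mixed terms obey the same bound up to a constant. The single-index terms remain unbiased, with variance at most $Ch'k/m$. For every $j\ge1$, the mean squared error is then at most

$$
C(k^2+h'k)/m . \tag{14}
$$

Taking real parts does not increase these errors. Each coordinate of a bucket sum $\sum_{i\in\beta}\omega_ix_i$ of grid vectors takes $O(\log N)$ bits. The decoder can apply any linear map to the stored sums.

*5) The case $\theta\le1$.* Put

$$\eta=N^{-\varepsilon},\qquad h=\lceil Cp\eta^{-1}\log N\rceil,\qquad m=\lceil N^{4\varepsilon}p\sqrt{T/d}\,\rceil.$$

Regard $x$ as an $N\times d$ matrix and let $z=xA^\top$. Store $Sx$ and $S'x$, where $S,S'$ are independent $m\times N$ sign matrices as in (F3). Also store $m$ bucket sums for each batch and each $j\le K$. This takes $L\le Cmd\log N$ bits.

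The decoder first finds the dominant clients. For $|\mathcal H|\le h+1$, it computes the quadratic form

$$
y^\top\widehat\Sigma_{\mathcal H}\,y=\|y\|^2+\min_{\operatorname{supp}w\subseteq\mathcal H}\|S(zy-w)\|^2 .
$$

Without $S$, this expression equals $y^\top\Sigma_{\mathcal H}y$. Apply (F3) to the at most $(N+1)^{h+1}$ subspaces $\operatorname{col}(z)+\mathbb R^{\mathcal H}$. Since $\eta^2m\ge N^{2\varepsilon}p\gg h\log N$, with negligible failure probability we have

$$(1-\eta)\Sigma_{\mathcal H}\preceq\widehat\Sigma_{\mathcal H}\preceq(1+\eta)\Sigma_{\mathcal H}$$

for all these sets at once.

The decoder selects a set with $|\mathcal H|\le h$ and $\widehat\Sigma_{\mathcal H\cup\{i\}}\succeq(1-3\eta)\widehat\Sigma_{\mathcal H}$ for all $i$. The set given by (12) with $\tau=\eta$ passes this test. Any set that passes satisfies $\Sigma_{\mathcal H\cup\{i\}}\succeq(1-5\eta)\Sigma_{\mathcal H}$, which is equivalent to $z_i^\top\Sigma_{\mathcal H}^{-1}z_i\le5\eta$ for $i\notin\mathcal H$. Take $\Sigma=\widehat\Sigma_{\mathcal H}$. By step 3, $z^\circ$ is $(\Sigma,6\eta)$-regular with negligible failure probability. The choices of $\mathcal H$ and $\Sigma$ use no randomness other than $S$.

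Next, estimate the rows in $\mathcal H$ by least squares, $\hat z_{\mathcal H}=(S'_{\mathcal H})^+S'z$. By (F3), the least singular value of $S'_{\mathcal H}$ is at least $1/2$ with negligible failure probability. The error is then $(S'_{\mathcal H})^+S'_{\mathcal H^c}z^\circ$. The columns of $S'_{\mathcal H^c}$ are independent of $S'_{\mathcal H}$ and of each other, centered, with covariance $I/m$. Hence the first term of $\mathrm{Err}$ has expectation at most

$$\frac{4h\,\mathbb Ec^2}{m}\sum_{i\notin\mathcal H}z_i^\top\Sigma^{-1}z_i\le\frac{Chp}m.$$

Finally, condition on the buckets of the clients in $\mathcal H$ and discard those buckets. Apply $\Sigma^{-1/2}A$ to the other bucket sums. By (14), every moment tensor is estimated with mean squared error at most $Chp/m$. Lemma 2 now gives

$$
I(X;Y^T)\le Cmd\log N+CThp/m+1\le N^{5\varepsilon}p\sqrt{dT}=N^{5\varepsilon}d^2G .
$$

*6) The case $\theta>1$.* Put $m=\lceil d\max\{G,N^\varepsilon\}\rceil$ and $\tau=d/m$. Apply (12) to the vectors $x_i\in\mathbb R^d$ themselves. Store $\mathcal H$, the vectors indexed by $\mathcal H$, and $\Sigma_0=I+\sum_{i\notin\mathcal H}x_ix_i^\top$.

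For a query $A$, use $\hat z_i=z_i$ on $\mathcal H$ and $\Sigma=A\Sigma_0A^\top$. The matrix $O=\Sigma^{-1/2}A\Sigma_0^{1/2}$ has orthonormal rows and maps $\Sigma_0^{-1/2}x_i$ to $\Sigma^{-1/2}z_i$. Thus $z^\circ$ is $(\Sigma,\tau)$-regular with negligible failure probability. Its moments are

$$M_{j,b}=O^{\otimes j}M^0_{j,b},\qquad M^0_{j,b}=\sum_{i\in B_b\setminus\mathcal H}(\Sigma_0^{-1/2}x_i)^{\otimes j}.$$

Fix $j\le K$ with $\kappa_j\ne0$. Since $1/\tau\ge G$, definition (3) shows that at least one of the following cases holds. Orders $j=1,2$ always fall in the first.

**(a) $d^{j-1}\le m$.** Store $\sum_{B_b\setminus\mathcal H}x_i^{\otimes j}$ exactly. It has at most $md$ entries, and the error is zero.

**(b) $\theta\tau^j\le1$.** Store the bucket sums of the clients outside $\mathcal H$. By (13) with $k=p$, the mean squared error multiplied by $T$ is at most

$$CTp^2\tau^{j-2}/m=C\theta d^2\tau^{j-1}\le Cmd.$$

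**(c) $\theta p^{j-2}\tau^{j+1}\le1$.** Store the same bucket sums. By (13) with $k=d$, they give an estimate $\widehat M^0$ whose residual $E=M^0_{j,b}-\widehat M^0$ satisfies $\mathbb E\|E\|^2\le Cd\tau^{j-1}$.

We correct it with a sign sketch in the manner of [17]. Store the inner products of $M^0_{j,b}$ with $md$ independent tensors $F_l$ having independent uniform $\pm1$ entries. Using $O(\log N)$ bits for each makes the rounding error negligible. Return

$$O^{\otimes j}\Big(\widehat M^0+\frac1{md}\sum_l\langle F_l,E\rangle F_l\Big).$$

For a unit tensor $f$, the variable $\langle F_l,E\rangle\langle F_l,f\rangle$ has conditional mean $\langle E,f\rangle$ and second moment at most $3\|E\|^2$. Sum over the $p^j$ orthonormal rows of $O^{\otimes j}$. The mean squared error multiplied by $T$ is at most

$$CTp^j\tau^{j-1}/m=C\theta p^{j-2}d^2\tau^j\le Cmd.$$

The whole sketch takes at most $Cmd\log^2N$ bits. Lemma 2 gives $I(X;Y^T)\le Cmd\log^2N\le N^{5\varepsilon}d^2G$. ∎

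### C. Proof of Theorem 1(ii)

*1) The attack.* Fix $j\ge2$ with $\kappa_j\ne0$. Reserve $\lfloor d/2\rfloor$ coordinates as *pilots* and $\lfloor d/2\rfloor$ as *payload*. Activate $m$ clients and set the other vectors to zero.

Each active client has a distinct, deterministic set of $j-1$ pilots, called its *signature*. Its vector equals one on the signature and zero on the other pilots. Its payload entries $Z_{n,e}$ are independent uniform signs. Suppose each pilot belongs to at most $\rho$ signatures.

Given $X$, consider the received coordinates on the signature of client $n$, together with payload coordinate $e$. Their joint cumulant is exactly $\kappa_jZ_{n,e}$, because no other client occupies the whole signature.

We estimate this cumulant by Good's formula [18]. From $j$ observations of these coordinates, form $W=\sum_{r=1}^je^{2\pi\mathrm ir/j}Y^{(r)}$. All joint cumulants of $W$ of order below $j$ vanish, and those of order $j$ are multiplied by $j$. The product of its $j$ coordinates therefore has conditional mean $j\kappa_jZ_{n,e}$. By the Hölder and Marcinkiewicz–Zygmund inequalities, its second moment is at most $C\rho^{j-1}m$.

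Averaging over $\ell=j\rho^{j-1}m$ rounds gives a real estimator $U$ with $\mathbb E[U|X]=Z_{n,e}$ and $\mathbb EU^2\le C$. By Pinsker's inequality and Cauchy–Schwarz,

$$
I(Z_{n,e};Y^T)\ge\tfrac12\,\mathbb E\big(\mathbb E[Z_{n,e}|Y^T]^2\big)\ge\frac1{2\,\mathbb EU^2}\gtrsim1 . \tag{15}
$$

Suppose a constant fraction of the active clients can be split into groups of size $g$, each using at most $p/2$ pilots. A *session* observes one group's pilots and one block of $\lfloor p/2\rfloor$ payload coordinates for $\ell$ rounds. It yields (15) for $g\lfloor p/2\rfloor$ signs. Use disjoint payload blocks, and run distinct sessions until either the sessions or the rounds are exhausted. Since the signs are independent,

$$
\sum_nI(X_n;Y^T)\gtrsim\min\{md,\ Tgp/\ell\}\qquad\text{if }\ell\le T. \tag{16}
$$

*2) Order two.* Give each active client its own pilot, so that $j=2$ and $\rho=1$. Take

$$m=\max\Big\{1,\ \big\lfloor\min\{N,\ d/2,\ T/2,\ p\sqrt{T/d}\}\big\rfloor\Big\},\qquad g=\min\{m,\lfloor p/2\rfloor\}.$$

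Then $\ell=2m\le T$, and (16) gives

$$
\sum_nI(X_n;Y^T)\gtrsim\min\{pT,\ dN,\ p\sqrt{dT},\ d^2\}. \tag{17}
$$

This settles the case $\theta\le1$. Put $K_0=\lceil2a/\varepsilon\rceil$ and $p_0=2K_0$. If the maximum in (3) is attained at $j=2$ or at $j>K_0$, then $G\le N^{\varepsilon/2}$ and (17) again suffices.

*3) Higher orders.* Suppose the maximum is attained at $3\le j\le K_0$, and put $\rho_0=\min\{N/d,G\}$. If $\rho_0<(2j)^{j-2}$, then (17) is already $\gtrsim\Lambda$. Otherwise let

$$q=\lfloor\rho_0^{1/(j-2)}/(2j)\rfloor,\qquad\text{so that}\quad 1\le q\le d/(2j).$$

Form $\lfloor d/(2jq)\rfloor$ disjoint cells of pilots, each consisting of $j-1$ parts of size $q$. The signatures are all choices of one pilot from each part of a cell. Then

$$
\rho=q^{j-2}\asymp\rho_0,\qquad \rho\le\rho_0,\qquad m\asymp d\rho,\qquad m\le\frac{d\rho}{2j}\le N.
$$

Also $\ell\le d\rho^j\le d\theta\le T$.

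Put $p'=\lfloor p/(2j)\rfloor$. If $q\le p'$, form groups from $\lfloor p'/q\rfloor$ whole cells. If $q>p'$, cut each part into blocks of size $p'$, and form a group from each choice of one block per part of a cell. In both cases the groups cover a constant fraction of the clients, and $g\gtrsim\min\{p\rho,p^{j-1}\}$. Thus (16) becomes

$$
\sum_nI(X_n;Y^T)\gtrsim d^2\min\Big\{\rho,\ \frac{\theta}{\rho^{j-1}},\ \frac{\theta p^{j-2}}{\rho^j}\Big\}=d^2\rho\gtrsim\Lambda .
$$

The equality uses $\rho^j\le\theta$ and $\rho^{j+1}\le\theta p^{j-2}$, both of which follow from $\rho\le G$. ∎

### D. Proofs of the Corollaries and the Comparison

*Corollary 1.* For $\theta>1$, we have $\min\{(j-2)\log d,(\log\theta)/j\}\le\sqrt{\log d\log T}$ for every $j$. For $\theta\le1$, we have $G\le1$. Apply (2) and Theorem 1(i). The i.i.d. statement follows by symmetry.

*Corollary 2.* The Chebyshev coefficients of $g$ decay geometrically, uniformly in $\mathcal D$. Truncation at degree $r=O(\log N)$ in each variable therefore has negligible uniform error. The truncated update has rank $d=p(r+1)^p$. Dividing the evaluation matrix by $\sqrt d$, and multiplying the coefficients by $\sqrt d$, puts it in the form (1). The rounding argument in step 1 of Appendix B also absorbs the truncation error. Since $d$ is polylogarithmic in $N$, Corollary 1 gives the claim.

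*Corollary 3.* The block capacity is $\sup I(X;Y^T)$. Full observations determine all coordinate projections, so both parts of Theorem 1 apply. Gaussian fading has $G\le1$.

If only finitely many cumulants are nonzero, the moment generating function is the exponential of a polynomial. Marcinkiewicz's theorem [23] then forces the law to be Gaussian. A non-Gaussian law therefore has $\kappa_j\ne0$ for some $j\ge\max\{3,r+1\}$. With $N=T=d^{j^2}$ we get $\Lambda\ge d^j$. Taking $\varepsilon=1/j^2$ gives a capacity of at least $d^{j-1}\ge d^r$.

*Inverted gains.* The transcript depends on the data only through $\sum_nX_n$. Rounding this sum as in Appendix B bounds the leakage by $Cd\log N$, and the bound $CpT\log N$ still holds. A single client sending random signs attains order $\min\{pT,d\}$.

*Known gains.* The two elementary upper bounds in step 1 of Appendix B still hold. For the lower bound, activate $m=\min\{N,T\}$ clients with sign vectors. The statistic $(c_{n,t}-\kappa_1)Y_{t,e}/\kappa_2$ is unbiased for $Z_{n,e}$ and has second moment $O(m)$. Averaging over $m$ rounds gives (15) for all $mp$ observed signs. Repeating over disjoint coordinate blocks gives order $\min\{pT,dN\}$. ∎
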